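# Saturated Particle Filter with Expanding Saturation: Sharp Small-Noise Rates and Improved Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Saturated Particle Filter (SPF) is known to converge at every fixed time. We study its mean square error uniformly in time, averaged over the observations. The systems considered are one-dimensional and uniformly ergodic, with an expanding full-branch saturation function and additive Gaussian measurement noise. Two pressure equations define exponents $\gamma_S\le\gamma_F$. At every noise level, the SPF with $N$ particles, bounded importance ratios and multinomial resampling has error $O(N^{-s})$ for all $s<\min(1,\gamma_S)$. Every exponent above $\gamma_S$ fails at sufficiently small noise, for every admissible detection function and also under the improved resampling. We then construct a filter that attains every exponent below $\min(1,\gamma_F)$. No $N$-particle filter satisfying a one-step approximate unbiasedness condition attains an exponent above $\gamma_F$ at all noise levels. In an explicit example the new filter raises the exponent from about $0.70$ to any number below $1$.**

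## I. INTRODUCTION

In many estimation problems the state cannot exceed a bound determined by its previous value. Such a system alternates between random steps and saturated steps, in which the new state is a deterministic function $C$ of the old one. The Saturated Particle Filter (SPF) [1] uses a *detection function* to change the probability with which a particle saturates. Stano, Lendek and Babuška [2] proved that it converges almost surely at each fixed time. They proved the same for a variant, the iSPF, whose resampling discards a mass of at most $N^{-1/2}$.

On-line use calls for error bounds that do not deteriorate with time. These are classical under strong mixing [3], [4]. Weaker assumptions give time-average consistency without a rate [5], or control of the asymptotic variance [6], [7]. Recent work gives high-probability bounds with logarithmic dependence on the horizon [8], and the time-uniform Monte Carlo rate for a class of homogeneous Feynman–Kac models with transition densities [9]. The kernel of a saturated system has no density, because its atom at $C(x)$ moves with $x$.

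In this paper we show that this atom can change the rate. A saturated step creates no new particle diversity. If $C$ is expanding, a long run of such steps magnifies the gaps between particles until none of them follows the state. For the systems of Definition 1, with the error measured as in (7), we prove the following.

1) At every noise level, the SPF with bounded importance ratios and multinomial resampling attains every exponent below $\min(1,\gamma_S)$ (Theorem 2).
2) Any exponent above $\gamma_S$ fails for the SPF and the iSPF once the noise is small enough. Any exponent above $\gamma_F$ fails in the same way for all *faithful* filters, a class defined by one-step approximate unbiasedness (Theorem 3).
3) At every noise level, a new faithful filter attains every exponent below $\min(1,\gamma_F)$ (Theorem 4).

The closest ideas come from other problems. Rare stretches of data cause power laws in sequential decoding [10], and the equation for $\gamma_F$ has the form of Arıkan's guessing exponent [11]. The link between information and sample size in a single importance sampling step is developed in [12]. Expansion competes with the probability of a long run in Kalman filtering with missing observations [13]. We know of no published determination of the two filtering exponents.

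Section II introduces the systems and the exponents. Section III proves the upper bound for the SPF and both lower bounds. Section IV presents the new filter and an example, and Section V summarizes.

## II. PRELIMINARIES

### A. Saturated Systems

Let $E=[0,2]$ and $J=[1,2]$, and let $m$ be Lebesgue measure on $E$. Consider

$$x_{k+1}=\min\big(F(x_k,w_k),C(x_k)\big),\qquad y_k=x_k+\sigma v_k. \tag{1}$$

Here $F\ge0$, $\sigma>0$, the $w_k$ are i.i.d., the $v_k$ are standard Gaussian, and the law $p_0$ of $x_0$ has a bounded density on $E$. These variables are mutually independent. Observations start at $k=1$. We write the transition kernel as

$$K(x,dx')=q(x)\delta_{C(x)}(dx')+U(x,dx'),\qquad U(x,dx')=u(x,x')\,dx', \tag{2}$$

where $q$ is the probability of saturation.

*Definition 1 (Expanding saturated system):* The system is *expanding* if:

1) $C:E\to J$ is continuous. Each of $[0,1]$ and $J$ is divided into finitely many closed intervals, called branches. On each branch $C$ is twice continuously differentiable, satisfies $|C'|>1$, and maps onto $J$.
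2) $q$ is positive and Lipschitz. For some $b$, we have $u\le b$ everywhere and $u(x,x')\ge1/b$ for $x'<1$.

We assume this throughout. In particular $\bar q:=\max q<1$.

The letter $B$ denotes a positive constant that may change from line to line. It may depend on the system, on $\sigma$ and on parameters already fixed. It never depends on $N$, on time indices, or on a variable initial law. The symbol $\asymp$ means equality up to such factors.

Let $g_k(x)$ be the likelihood of $y_k$, with maximum $\bar g_k$ and minimum $\underline g_k$ on $E$. The ratio $\kappa_k=\bar g_k/\underline g_k$ is at most $Be^{B|y_k|}$, so each of its moments given $x_k$ is bounded uniformly in $x_k$. Put

$$G_k(x,dx')=K(x,dx')g_k(x'),\qquad \Phi_k(\nu)=\frac{\nu G_k}{\nu G_k1}.$$

The posterior is $\pi_k=\Phi_k(\pi_{k-1})$, with $\pi_0=p_0$. The number $z_k=\pi_{k-1}G_k1$ is the density of $y_k$ given $y_{1:k-1}$. We write $\mathbb P,\mathbb E$ for the law of the system, and $\mathbb P_\nu,\mathbb E_\nu$ when $x_0\sim\nu$.

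### B. Expanding Maps

Let $\mathcal C_0=\{E\}$. For $L\ge1$, let $\mathcal C_L$ be the partition of $E$ into the intervals that the iterate $C^L$ maps monotonically onto $J$. These intervals are called *cylinders*. For $c\in\mathcal C_L$ write

$$|c|=m(c),\qquad Q_L(x)=\prod_{j=0}^{L-1}q(C^jx),\qquad Q_c=\sup_cQ_L .$$

Let $\Lambda=\min|C'|>1$. Since $\log q$ and $\log|C'|$ are Lipschitz on branches, we have the usual distortion bounds

$$|C^jc|\le2\Lambda^{j-L}\ \ (0\le j\le L),\qquad Q_L\asymp Q_c\ \text{ and }\ |(C^L)'|\asymp|c|^{-1}\ \text{ on }c. \tag{3}$$

Summing over cylinders shows that the image measure $C^L_*m$ is at most $Bm$. For every probability measure $\nu$, and some $a_0>0$,

$$\nu K^n\le Bm+\bar q^{\,n}C^n_*\nu,\qquad p_0K^n\le Bm,\qquad \nu K^l\ge a_0m\ \ (l\ge2). \tag{4}$$

The first two bounds follow by splitting paths at their last unsaturated step. For the third, an unsaturated step covers $[0,1]$, and a saturated step after it covers $J$.

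Define the *pressure*

$$P(s_1,s_2)=\lim_{L\to\infty}\frac1L\log\sum_{c\in\mathcal C_L}Q_c^{s_1}|c|^{s_2}. \tag{5}$$

Restricting the sum to $c\subset J$ changes it by a bounded factor. The map $C|_J$ is coded by a full shift on at least two symbols, on which $s_1\log q-s_2\log|C'|$ is Hölder. The following classical result therefore applies.

*Theorem 1 (Gibbs measures [14, Ch. 1]):* The limit (5) exists. There is a nonatomic, ergodic, $C$-invariant probability measure $\mu$ on $J$ such that $\mu(c)\asymp e^{-LP(s_1,s_2)}Q_c^{s_1}|c|^{s_2}$ for all $L\ge1$ and all $c\in\mathcal C_L$ contained in $J$.

The function $P$ is finite and convex. By (3) and $Q_c\le\bar q^L$, it decreases in each variable with slope bounded away from zero. Moreover $P(0,0)>0$ and $P(0,1)=0$.

*Definition 2 (Exponents):* The numbers $\gamma_S,\gamma_F>0$ are the unique solutions of

$$P(1,1-\gamma_S)=0,\qquad P\Big(\frac1{1+\gamma_F},\frac1{1+\gamma_F}\Big)=0. \tag{6}$$

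The point $(1,1)/(1+\gamma_S)$ lies on the segment joining $(1,1-\gamma_S)$ to $(0,1)$. Convexity thus gives $\gamma_S\le\gamma_F$.

### C. Particle Filters

A filter computes a probability measure $\pi_k^N$ from $y_{1:k}$ and from random numbers independent of the system. We write $\mathsf P,\mathsf E$ for probability and expectation over these random numbers, with the observations fixed. The history of the filter up to time $k$ is $\mathcal F_k$. The error is

$$e_k=\sup_{0\le\varphi\le1}\mathsf E\big(\pi_k^N\varphi-\pi_k\varphi\big)^2,\qquad \mathcal E_k=\mathbb E\,e_k . \tag{7}$$

The supremum can be restricted to a countable set of continuous functions, so it is measurable.

*Definition 3 (Sampler):* Let $\rho\ge1$ be a bounded function on $E$. A *$\rho$-sampler* starts from $\pi_0^N=p_0$. At step $k$, with $\eta_k=\pi_{k-1}^NK$, it draws $N$ conditionally i.i.d. pairs $(x^i,r^i)$ such that, for all bounded $f$,

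$$\mathsf E[r^if(x^i)\mid\mathcal F_{k-1}]=\eta_kf,\qquad 0\le r^i\le\Gamma\min\Big\{1,\frac{\eta_k\rho}{\rho(x^i)}\Big\}. \tag{8}$$

It sets $\eta_k^N=N^{-1}\sum_ir^i\delta_{x^i}$ and $\pi_k^N\propto g_k\eta_k^N$, using equal weights if all $r^i$ vanish. The function $\rho$ may depend on $N$, but the constant $\Gamma$ may not.

The SPF with multinomial resampling draws an ancestor $x$ from $\pi_{k-1}^N$. With a probability $q^\alpha$, computed from $x$ and $y_k$ by the detection function $\alpha$, it moves to $C(x)$ and sets $r=q/q^\alpha$. Otherwise it draws from $U(x,\cdot)/(1-q(x))$ and sets $r=(1-q)/(1-q^\alpha)$.

We call $\alpha$ *admissible* if these ratios are bounded by a constant independent of $N$, as in [2, eqs. (39)–(40), (44)]. The SPF is then a sampler with $\rho\equiv1$.

## III. CONVERGENCE RATES UNDER STANDARD SAMPLING

### A. Upper Bound

The first lemma is the splitting construction [15], applied jointly to the state and the observations.

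*Lemma 1:* There are $a>0$ and a law $\mathbb P^*$ on observation sequences such that $a\mathbb P^*\le\mathbb P_\nu$ for all $\nu$, and the following holds. For each $t$, the system can be realized together with a time $\tau\in\{t,t+2,\dots\}$ satisfying $\mathbb P(\tau\ge t+2i)=(1-a)^i$. Given $\tau=j$ and $y_{1:j}$, the sequence $(y_{j+k})_{k\ge1}$ has law $\mathbb P^*$.

*Proof:* By (4), from any initial state the law of $(y_1,x_2)$ dominates $a_0\underline g_1\,dy_1\,m(dx_2)$. Let $a$ be the mass of this measure. At times $j=t,t+2,\dots$ toss independent coins with success probability $a$. Draw $(y_{j+1},x_{j+2})$ from the normalized measure on success, and from the normalized remainder otherwise. Let $\tau$ be the first success. ■

The next proof adapts the two-copy argument of [16], [17].

*Lemma 2:* Let $\Phi_{1:n}=\Phi_n\circ\dots\circ\Phi_1$. For all $\nu,\nu'$,

$$\mathbb E^*\sup_{0\le\varphi\le1}|\Phi_{1:n}(\nu)\varphi-\Phi_{1:n}(\nu')\varphi|\le Be^{-n/B}.$$

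*Proof:* Divide time into $M=\lfloor n/l_0\rfloor$ blocks of length $l_0$ and a remainder. For the first block let $G=G_1\cdots G_{l_0}$. Let $G'$ be the part of $G$ due to paths with an unsaturated step among steps $2,\dots,l_0$. Put

$$\Xi=b\sum_{l=2}^{l_0}\bar g_1\cdots\bar g_{l-1}\,(g_lm)G_{l+1}\cdots G_{l_0},\qquad \theta_1=\frac{a_0}{b\,l_0\,\kappa_1\cdots\kappa_{l_0}}.$$

The bound $u\le b$ gives $G'(x,\cdot)\le\Xi$, and (4) gives $G(x,\cdot)\ge\theta_1\Xi$. Hence

$$0\le G\otimes G-\theta_1^2\,\Xi\otimes\Xi\le G\otimes G-\theta_1^2\,G'\otimes G'.$$

The middle kernel acts as $G\otimes G$ on antisymmetric functions, and it preserves antisymmetry. Apply this in every block to the function $\varphi(x)-\varphi(x')$. The supremum in the lemma is then at most the expectation of

$$\prod_{i=1}^M\big(1-\theta_i^2\,\mathbf 1\{\text{both paths have such a step in block }i\}\big), \tag{9}$$

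where the two paths are drawn independently from the posteriors given $y_{1:n}$ under $\nu$ and $\nu'$.

Call block $i$ bad for a path if it contains no such step or if $\theta_i<\theta_*$. Choose $l_0$ large and then $\theta_*>0$ small. Under any $\mathbb P_\nu$, each block is then bad with conditional probability at most $1/6$ given the past. By Hoeffding's inequality, more than $M/3$ blocks are bad with probability at most $e^{-M/18}$.

If neither path has that many bad blocks, (9) is at most $(1-\theta_*^2)^{M/3}$. Since $a\mathbb P^*$ is dominated by both $\mathbb P_\nu$ and $\mathbb P_{\nu'}$, the required expectation is at most $(1-\theta_*^2)^{M/3}+2a^{-1}e^{-M/18}$. ■

For a finite measure $\eta$ define

$$\mathcal J(\eta)=\sum_{L\ge0}\sum_{c\in\mathcal C_L}Q_c\min\Big\{\eta(c),\frac1N,\frac{\eta\rho}{N\rho_c}\Big\},\qquad\rho_c=\inf_c\rho. \tag{10}$$

This functional is nondecreasing and concave, and $\mathcal J(0)=0$.

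*Lemma 3:* Start both a $\rho$-sampler and the exact filter from $\nu$. Put $W_n=\prod_{k\le n}\eta_k^N(g_k)/z_k$. Then $\mathbb E_\nu\mathsf E[W_n\pi_n^N]=\nu K^n$, and

$$\mathbb E_\nu e_n+\mathbb E_\nu\mathsf E\big(1-\sqrt{W_n}\big)^2\le Bn\sum_{k=1}^n\mathcal J(\nu K^k). \tag{11}$$

*Proof:* Let $Z_k=z_1\cdots z_k$ and $Z_k^N=Z_kW_k$. Induction using (8) gives $\mathsf E[Z_k^N\pi_k^N]=Z_k\pi_k$. Integrating over the observations proves the first claim.

For $0\le\varphi\le1$ put

$$\ell_k^\varphi=g_k\,G_{k+1}\cdots G_n\varphi,\qquad M_0=Z_n\pi_n\varphi,\qquad M_k=Z_{k-1}^N\eta_k^N\ell_k^\varphi .$$

Then $M_{k-1}=Z_{k-1}^N\eta_k\ell_k^\varphi$ and $M_n=Z_n^N\pi_n^N\varphi$.

Fix $k$ and write $\ell_k^\varphi=\sum_{L=0}^{n-k}\sum_{c\in\mathcal C_L}\ell_c^\varphi$. Here $\ell_c^\varphi$ is the contribution of paths on $[k,n]$ that start in $c$ and begin with exactly $L$ saturated steps. We have $0\le\ell_c^\varphi\le\ell_c^1$ and

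$$\sup\ell_c^1\le Q_c\Big(\prod_{j=0}^L\sup_{C^jc}g_{k+j}\Big)\,b\,m(\ell_{k+L+1}^1),$$

where the factor $b\,m(\cdot)$ is absent if $L=n-k$. For an interval $I$, the integral of $\sup_Ig_j$ over $y_j$ equals $1+|I|/(\sigma\sqrt{2\pi})$. Thus, by (3),

$$\int\ell_c^1(x)\,dy_{k:n}\le Q_c\mathbf 1_c(x),\qquad\int\sup\ell_c^1\,dy_{k:n}\le BQ_c. \tag{12}$$

A variable $V\ge0$ with mean $\bar V>0$ satisfies $\mathsf E(\sqrt V-\sqrt{\bar V})^2\le\min\{2\bar V,\operatorname{Var}(V)/\bar V\}$. Apply this conditionally to $V=\eta_k^N\ell_c^\varphi$. By (8), the bound is at most

$$\min\Big\{2\eta_k\ell_c^1,\ \frac\Gamma N\min\Big(1,\frac{\eta_k\rho}{\rho_c}\Big)\sup\ell_c^1\Big\},$$

which does not depend on $\varphi$. The function $(V,V')\mapsto(\sqrt V-\sqrt{V'})^2$ is subadditive, and $(Z_{k-1}^N,\eta_k)$ does not depend on $y_{k:n}$. Hence (12) gives

$$\int\sup_\varphi\mathsf E\big(\sqrt{M_k}-\sqrt{M_{k-1}}\big)^2dy_{1:n}\le B\int\mathsf E\big[Z_{k-1}^N\mathcal J(\eta_k)\big]dy_{1:k-1}\le B\mathcal J(\nu K^k).$$

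The last step is Jensen's inequality for the probability measure $Z_{k-1}^N\,d\mathsf P\,dy_{1:k-1}$, under which $\eta_k$ has mean $\nu K^k$.

Summing over $k$ with the Cauchy–Schwarz inequality, we find that

$$\mathbb E_\nu\sup_\varphi\mathsf E\Big(\sqrt{W_n\pi_n^N\varphi}-\sqrt{\pi_n\varphi}\Big)^2$$

is bounded by the right side of (11). The choice $\varphi=1$ controls the second term on the left. The first is controlled by

$$|\pi_n^N\varphi-\pi_n\varphi|\le2\Big|\sqrt{W_n\pi_n^N\varphi}-\sqrt{\pi_n\varphi}\Big|+2\big|1-\sqrt{W_n}\big|. \qquad ■$$

To restart the filter at a late time, we must control the right side of (11) when $\nu$ is the particle measure itself. The next proof does this by a contraction argument.

*Lemma 4:* Suppose that $\rho\le N^A$ and $\mathcal J(m)\le BN^{-s}$, with fixed $A\ge0$ and $0<s<1$. Then, for large $N$, a $\rho$-sampler satisfies $\sup_n\mathcal E_n\le B(\log N)^3N^{-s}$.

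*Proof:* Choose $s_0\in(0,1)$ with $\bar q\,(\#\mathcal C_1)^{s_0}<1$. Every probability measure $\eta$ satisfies

$$\mathcal J(\eta)\le\sum_L\bar q^L\min\{1,(\#\mathcal C_1)^L/N\}\le BN^{-s_0}. \tag{13}$$

Choose an integer $T\asymp\log N$ such that $\bar q^{\,T}\le N^{-A-1}$, $(1-a)^{T/2}\le1/N$, and the bound of Lemma 2 is at most $1/N$ for $n\ge T$.

For $n\ge T$, (4) gives $\nu K^n\le Bm+\nu'$ with $\nu'(E)\le N^{-A-1}$. In particular $\nu'\rho\le m\rho$. Inserting this in (10) yields

$$\mathcal J(\nu K^n)\le B\mathcal J(m)+\frac{\nu'(E)}{1-\bar q}\le BN^{-s}. \tag{14}$$

For $\nu=p_0$, the final bound holds for every $n$.

Put $\mathcal S(\nu)=\sum_{k=1}^{2T}\mathcal J(\nu K^k)$, and consider a sampler started from $\nu$. On $\{W_n\ge1/4\}$ we have $\mathcal S(\pi_n^N)\le\mathcal S(4W_n\pi_n^N)$. For $n\le2T$, the complementary event has probability at most $BT\mathcal S(\nu)$ by (11). Jensen's inequality, (13) and (14) give

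$$\begin{aligned}\mathbb E_\nu\mathsf E\,\mathcal S(\pi_n^N)&\le\mathcal S(4\nu K^n)+BT^2N^{-s_0}\mathcal S(\nu)\\&\le BTN^{-s}+BT^2N^{-s_0}\mathcal S(\nu).\end{aligned} \tag{15}$$

This holds for $T\le n\le2T$, and for all $n\le2T$ if $\nu=p_0$.

Let $S^*=\sup_{n\ge0}\mathbb E\mathsf E\,\mathcal S(\pi_n^N)$, which is finite by (13). For $n>2T$ use Lemma 1 with $t=n-2T$. The event $\{\tau>n-T\}$ has probability at most $1/N$. Given $\tau=j\le n-T$ and the past, the later observations have law $\mathbb P^*\le a^{-1}\mathbb P_{\pi_j^N}$. Apply (15) with $\nu=\pi_j^N$ and sum over $j$. Together with the case $n\le2T$, this gives

$$S^*\le BTN^{-s}+BT^3N^{-s_0}S^*.$$

Hence $S^*\le BTN^{-s}$ for large $N$.

Finally, on $\{\tau=j\}$ compare both $\pi_n^N$ and $\pi_n$ with the exact filter restarted from $\pi_j^N$. Lemma 3 bounds the first difference and Lemma 2 the second. Summing over $j$ gives $\mathcal E_n\le B/N+BT^2S^*\le BT^3N^{-s}$. For $n\le2T$, use (11) and (14) directly. ■

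*Theorem 2 (Rate of the SPF):* Let $\sigma>0$ and $0<s<\min(1,\gamma_S)$. For large $N$, the SPF with an admissible detection function and multinomial resampling at every step satisfies

$$\sup_n\mathcal E_n\le B(\log N)^3N^{-s}.$$

*Proof:* With $\rho\equiv1$ we have $\mathcal J(m)\le N^{-s}\sum_L\sum_cQ_c|c|^{1-s}$. The series converges because $P(1,1-s)<0$. Apply Lemma 4. ■

### B. Lower Bounds

*Definition 4 (Faithful and diffuse filters):* Consider a family of filters, indexed by $N$, in which $\pi_k^N$ has at most $N$ support points for $k\ge1$. Let $\beta>0$. The family is *$\beta$-faithful* if, for all $k\ge2$, all observations and histories, and all bounded $f\ge0$,

$$\mathsf E\big[\min(1,\pi_k^Nf)\mid\mathcal F_{k-1}\big]\le\Phi_k(\pi_{k-1}^N)f+B\kappa_k^BN^{-\beta}. \tag{16}$$

It is *diffuse* if, for $k\ge2$, there are random points $\zeta_k^1,\dots,\zeta_k^N$, each with $\mathsf P$-law at most $Bm$, such that

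$$\operatorname{supp}\pi_k^N\subset C(\operatorname{supp}\pi_{k-1}^N)\cup\{\zeta_k^1,\dots,\zeta_k^N\}.$$

The definition imposes no independence between particles. We shall use the elementary inequality

$$\min(1,V/V')\le\min(1,V)+|1-V'|\qquad(V\ge0,\ V'>0). \tag{17}$$

*Lemma 5:* Suppose that a step forms $\eta_k^N=\sum_i\omega^ir^i\delta_{x^i}$ with conditional mean $\eta_k=\pi_{k-1}^NK$. Assume that the $\omega^i\ge0$ are $\mathcal F_{k-1}$-measurable, that the pairs $(x^i,r^i)$ are conditionally independent, and that $0\le r^i\le\Gamma$. Let $\tilde\pi\propto g_k\eta_k^N$. Obtain $\pi_k^N$ from $\tilde\pi$ by any rule whose conditional mean is at most $\tilde\pi/(1-\tilde\epsilon)$. Then (16) holds with the error term

$$\tilde\epsilon+\Gamma\kappa_k\Big(\sum_i(\omega^i)^2\Big)^{1/2}.$$

*Proof:* By concavity and (17), the last operation increases the expectation of $\min(1,\tilde\pi f)$ by at most $\tilde\epsilon$. Next apply (17) with $V=\eta_k^N(g_kf)/\eta_kg_k$ and $V'=\eta_k^Ng_k/\eta_kg_k$. The resulting bound is trivially true if $V'=0$. Conditionally, $V$ has mean $\Phi_k(\pi_{k-1}^N)f$, while $V'$ has mean $1$ and variance at most $\Gamma^2\kappa_k^2\sum_i(\omega^i)^2$. ■

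Thus every sampler is $\frac12$-faithful. So is the SPF with an admissible detection function and, at every step, either any unbiased equal-weight resampling or the improved resampling of [2, Definition 12] with $\tilde\epsilon=N^{-1/2}$. These versions of the SPF are also diffuse, since their unsaturated draws have density at most $b/(1-\bar q)$.

*Lemma 6:* Fix the observations and $1\le j<n$. Let $f_n\ge0$ be a bounded function, which may depend on $\mathcal F_j$. Define backwards

$$f_{k-1}=\frac{q\cdot(g_kf_k)\circ C}{z_k},\qquad\psi_{k-1}=\frac{U(g_kf_k)}{z_k}.$$

Then a $\beta$-faithful filter satisfies

$$\mathsf E\min(1,\pi_n^Nf_n)\le\mathsf E\min(1,\pi_j^Nf_j)+\sum_{k=j+1}^n\Big(\mathsf E\,\pi_{k-1}^N\psi_{k-1}+\kappa_k\sqrt{e_{k-1}}+B\kappa_k^BN^{-\beta}\Big).$$

*Proof:* The left side of (16) is at most $1$, so its leading right-hand term may be truncated at $1$. That term is $\pi_{k-1}^N(f_{k-1}+\psi_{k-1})/V'$, where $V'=\pi_{k-1}^NKg_k/z_k$. By (7), $\mathsf E|1-V'|\le\kappa_k\sqrt{e_{k-1}}$. Apply (17) and iterate. ■

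The last lemma selects the orbits responsible for the error. It does not involve $\sigma$. Write $\operatorname{orb}(x)=(Cx,\dots,C^Lx)$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^L$ divided by $\sqrt L$.

*Lemma 7:* Suppose that $P(s_1,s_2)=0$, and let $\mu$ be as in Theorem 1. Put

$$\chi=-\int\log q\,d\mu,\qquad\lambda=\int\log|C'|\,d\mu,\qquad h=s_1\chi+s_2\lambda .$$

For each $\varepsilon>0$ there are $R>0$ and, for all large $L$, a union $\Omega_L$ of interiors of cylinders of $\mathcal C_L$, such that:

1) $m(\Omega_L)\ge e^{-(\lambda-h+\varepsilon)L}$.
2) Each of these cylinders has length at least $e^{-(\lambda+\varepsilon)L}$, and $Q_L\ge e^{-(\chi+\varepsilon)L}$ on it.
3) For all $\xi\in\Omega_L$ and all $t$,

$$m\{x:\|\operatorname{orb}(x)-\operatorname{orb}(\xi)\|\le4R\}\le e^{-(\lambda-\varepsilon)L}, \tag{18}$$

$$\mathbb P\big(\|x_{t+1:t+L}-\operatorname{orb}(\xi)\|\le4R\big)\le e^{-(\lambda+\chi-\varepsilon)L}. \tag{19}$$

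*Proof:* Fix a small $\varepsilon'>0$. For $\delta\in(0,1)$, let $\phi_\xi(x)$ equal $1$ if $|x-\xi|\le\delta$, and $\delta$ otherwise. The measure $(\phi_\xi m)K$ has density

$$\sum_{x:\,Cx=x'}\frac{\phi_\xi(x)q(x)}{|C'(x)|}+\int\phi_\xi(x)u(x,x')\,dx. \tag{20}$$

This is always at most $B_1q(\xi)/|C'(\xi)|$, with $B_1$ independent of $\delta$. If $\xi$ is farther than $\delta$ from every branch endpoint, then at most one preimage of $x'$ lies within $\delta$ of $\xi$. In that case (20) is at most $q(\xi)/|C'(\xi)|+O(\delta)$. Choose $\delta$ so that this is at most $e^{\varepsilon'}q(\xi)/|C'(\xi)|$, and so that the $2\delta$-neighborhood of the endpoints has $\mu$-measure below $\varepsilon'$.

Include the interior of a cylinder $c\subset J$ in $\Omega_L$ if each of its points $\xi$ has two properties. First, the averages of $-\log q$ and $\log|C'|$ over $\xi,\dots,C^{L-1}\xi$ are within $\varepsilon'$ of $\chi$ and $\lambda$. Second, at most $2\varepsilon'L$ of these points are within $\delta$ of an endpoint.

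The ergodic theorem and (3) give $\mu(\Omega_L)\to1$. They also give 2), with $O(\varepsilon')$ in place of $\varepsilon$. By Theorem 1, the selected cylinders satisfy $|c|/\mu(c)\ge e^{-(\lambda-h+O(\varepsilon'))L}$, which gives 1) in the same form.

The law of $x_{t+1}$ is at most $Bm$. Iterating the bounds on (20) therefore yields

$$\mathbb E\prod_{j=1}^{L-1}\phi_{C^j\xi}(x_{t+j})\le e^{-(\lambda+\chi-O(\varepsilon'))L}\qquad(\xi\in\Omega_L).$$

On the event in (19), at most $16R^2L/\delta^2$ factors differ from $1$. For small $R$ the product is then at least $e^{-\varepsilon'L}$, and Markov's inequality gives (19) with $O(\varepsilon')$. The same calculation with $q\equiv1$, $u\equiv0$ and initial measure $C_*m$ gives (18). Take $\varepsilon'$ to be a small multiple of $\varepsilon$. ■

*Theorem 3 (Limits on the rate):* Fix $\beta>0$ and consider either of the following cases:

(a) $\gamma>\gamma_F$, and the filter is $\beta$-faithful;

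(b) $\gamma>\gamma_S$, and the filter is $\beta$-faithful and diffuse.

There is $\sigma_0>0$, depending only on $\gamma$, $\beta$ and the state model, with the following property. For every $\sigma\le\sigma_0$, every such filter and all large $N$, there is an integer $T_N=O(\log N)$ such that

$$\frac1{T_N}\sum_{k=j}^{j+T_N-1}\mathcal E_k\ge N^{-\gamma}\qquad\text{for all }j\ge1. \tag{21}$$

*Proof:* In case (a), use Lemma 7 with $s_1=s_2=1/(1+\gamma_F)$, and put $\gamma_0=\gamma_F$ and $d=h$. In case (b), use $(s_1,s_2)=(1,1-\gamma_S)$, and put $\gamma_0=\gamma_S$ and $d=\lambda$. In both cases $d>0$ and $\chi+\lambda-h=\gamma_0d$.

Choose $\varepsilon>0$ such that

$$\beta(d-6\varepsilon)\ge5\varepsilon,\qquad\gamma_0d+8\varepsilon<\gamma(d-6\varepsilon), \tag{22}$$

and take $R$ from Lemma 7. Set

$$L=\Big\lceil\frac{\log N}{d-6\varepsilon}\Big\rceil,\qquad L'=\Big\lceil\frac{(\gamma_0d+6\varepsilon)L}{\log(1/\bar q)}\Big\rceil,\qquad t=j+L',\qquad n=t+L,$$

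and let $T_N=L+L'$. Define

$$p_L=m(\Omega_L)e^{-(\chi+\varepsilon)L}\ge e^{-(\gamma_0d+2\varepsilon)L}.$$

For a standard Gaussian vector $v\in\mathbb R^L$, let $\vartheta_L$ be the probability that $\|\sigma v\|>R$. Chernoff's bound gives $\vartheta_L\le2^{L/2}e^{-R^2L/(4\sigma^2)}$. We can therefore choose $\sigma_0$ so that, for $\sigma\le\sigma_0$,

$$\max\{\vartheta_L,\bar q^{\,L'}\}\le p_Le^{-4\varepsilon L}. \tag{23}$$

*Step 1: An accurate filter must represent a long run.* For $k\le n$ put

$$H_k(x)=Q_{n-k}(x)\prod_{i=k+1}^n\frac{g_i(C^{i-k}x)}{z_i}.$$

Then $\pi_kH_k\le1$ is the probability, given $y_{1:n}$, that steps $k+1,\dots,n$ are all saturated. The $H_k$ are the functions of Lemma 6 for $f_n=1$. Since $\pi_kH_k=\pi_{k-1}(H_{k-1}+\psi_{k-1})$,

$$1=\pi_tH_t+\sum_{k=t+1}^n\pi_{k-1}\psi_{k-1}. \tag{24}$$

By (4), for $k\ge2$,

$$\pi_{k-1}K\ge\pi_{k-2}K^2/\kappa_{k-1}\ge a_0m/\kappa_{k-1}. \tag{25}$$

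Consequently $\psi_{k-1}\le b\,m(g_kH_k)/z_k\le B\kappa_{k-1}\pi_kH_k\le B\kappa_{k-1}$. Hence

$$\mathsf E\,\pi_{k-1}^N\psi_{k-1}\le\pi_{k-1}\psi_{k-1}+B\kappa_{k-1}\sqrt{e_{k-1}}.$$

Lemma 6 between times $t$ and $n$, combined with (24), now gives

$$\pi_tH_t\le\mathsf E\min(1,\pi_t^NH_t)+\mathcal R, \tag{26}$$

where

$$\mathcal R=B\sum_{k=j+1}^n\Big(\kappa_k^BN^{-\beta}+(\kappa_{k-1}+\kappa_k)\sqrt{e_{k-1}}\Big).$$

*Step 2: A change of measure.* Define a law $\mathbb Q$ from three independent variables:

- $y_{1:t}$ has its true law conditioned on $y_{t-1},y_t\in[0,2]$, an event of probability at least $1/B$;
- $\xi$ is uniform on $\Omega_L$;
- $v$ is standard Gaussian conditioned on $\|\sigma v\|\le R$.

Set $y_{t+1:n}=\operatorname{orb}(\xi)+\sigma v$. Each moment of $\kappa_k$ is bounded under $\mathbb Q$, uniformly in $k\le n$.

When $y_{t-1},y_t\in[0,2]$, (25) gives $\pi_t\ge m/B$. Together with Lemma 7, item 2), this shows that the laws of $y_{1:n}$ satisfy

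$$\frac{d\mathbb Q}{d\mathbb P}\le\frac{B\,\mathbf 1\{y_{t-1},y_t\in[0,2]\}}{m(\Omega_L)}\int_{\Omega_L}\frac{H_t}{Q_L}\,dm\le\frac{B\,\pi_tH_t}{p_L}\le\frac B{p_L}. \tag{27}$$

*Step 3: The posterior gives weight to the run.* The law $\mathbb Q$ is carried by the event $\mathcal Y$ that $y_{t+1:n}$ is within $R$ of $\operatorname{orb}(\Omega_L)$.

By (3), $\operatorname{orb}(c)$ has diameter $O(L^{-1/2})$ for $c\in\mathcal C_L$. Thus, on $\mathcal Y$, either the measurement noise has norm above $R$, or $x_{t+1:n}$ is within $3R$ of the orbit of the midpoint of a selected cylinder. There are at most $m(\Omega_L)e^{(\lambda+\varepsilon)L}$ such cylinders. By (19) and (23),

$$\mathbb P(\mathcal Y)\le\vartheta_L+p_Le^{3\varepsilon L}\le2p_Le^{3\varepsilon L}.$$

By (27), $\mathbb E_{\mathbb Q}[1/\pi_tH_t]\le Be^{3\varepsilon L}$. Jensen's inequality gives

$$\mathbb E_{\mathbb Q}\,\pi_tH_t\ge e^{-3\varepsilon L}/B. \tag{28}$$

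*Step 4: The particles miss the run.* Let $\mathcal N=\{x:\|\operatorname{orb}(x)-\operatorname{orb}(\xi)\|\le2R\}$. Under $\mathbb Q$, every $x\notin\mathcal N$ satisfies $\|y_{t+1:n}-\operatorname{orb}(x)\|>R$. Since $z_{t+1}\cdots z_n$ is the conditional density of $y_{t+1:n}$,

$$\mathbb E\big[H_t(x)\mathbf 1\{\|y_{t+1:n}-\operatorname{orb}(x)\|>R\}\mid y_{1:t}\big]\le\vartheta_L .$$

The measure $\pi_t^N$ does not depend on $y_{t+1:n}$. Hence (27) and (23) give

$$\mathbb E_{\mathbb Q}\mathsf E\,\pi_t^N(H_t\mathbf 1_{\mathcal N^c})\le Be^{-4\varepsilon L}. \tag{29}$$

It remains to treat particles in $\mathcal N$.

In case (a), fix $x$. The set of $\xi\in\Omega_L$ for which $x\in\mathcal N$ has orbit diameter at most $4R$. By (18), its measure is at most $e^{-(\lambda-\varepsilon)L}$. Under $\mathbb Q$, the point $\xi$ is independent of the at most $N$ atoms of $\pi_t^N$. The probability that some atom lies in $\mathcal N$ is therefore at most

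$$\frac{Ne^{-(\lambda-\varepsilon)L}}{m(\Omega_L)}\le Ne^{-(h-2\varepsilon)L}\le e^{-4\varepsilon L}.$$

In case (b), each atom either belongs to $D=C^{L'}(\operatorname{supp}\pi_j^N)$ or equals $C^{t-k}\zeta_k^i$ for some $i$ and some $j<k\le t$. For fixed observations and $\xi$, each point of the second kind has law at most $Bm$. By (18), the probability that one of them lies in $\mathcal N$ is at most

$$BL'Ne^{-(\lambda-\varepsilon)L}\le Be^{-4\varepsilon L}.$$

For the points of $D$, apply Lemma 6 between $j$ and $t$ with terminal function $H_t\mathbf 1_D$. Since $C$ is finite-to-one, all the functions $f_k$ have finite support, and the corresponding $\psi_k$ vanish. Moreover $f_j\le H_j$. Thus

$$\mathsf E\min\big(1,\pi_t^N(H_t\mathbf 1_D)\big)\le\mathsf E\,\pi_j^NH_j+\mathcal R.$$

Now $\mathbb E[H_j(x)\mid y_{1:j}]=Q_{n-j}(x)\le\bar q^{\,L'}$. By (27) and (23), the first term on the right has $\mathbb Q$-mean at most $Be^{-4\varepsilon L}$.

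Together with (29), both cases give

$$\mathbb E_{\mathbb Q}\mathsf E\min(1,\pi_t^NH_t)\le Be^{-4\varepsilon L}+\mathbb E_{\mathbb Q}\mathcal R. \tag{30}$$

*Step 5: Conclusion.* By (26), (28) and (30), $\mathbb E_{\mathbb Q}\mathcal R\ge e^{-3\varepsilon L}/B$ for large $N$. On the other hand, the Cauchy–Schwarz inequality and (27) give

$$\mathbb E_{\mathbb Q}\mathcal R\le BLN^{-\beta}+B\Big(\frac L{p_L}\sum_{k=j}^{n-1}\mathcal E_k\Big)^{1/2}.$$

By (22), the first term is $O(Le^{-5\varepsilon L})$. Therefore

$$\frac1{T_N}\sum_{k=j}^{n-1}\mathcal E_k\ge\frac{e^{-(\gamma_0d+8\varepsilon)L}}{BL^2}.$$

By (22) again, this exceeds $N^{-\gamma}$ for large $N$. No constant depends on $j$. ■

### C. Practical Considerations

If $\gamma_S<1$, Theorems 2 and 3 identify $\gamma_S$ as the supremum of the exponents that the SPF attains at all noise levels. In [2], the balance between a strong detection function and small weights is left for further study. For expanding systems, no admissible choice changes this exponent, and the improved resampling cannot increase it.

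The scope of these results is limited in three ways. The threshold $\sigma_0$ depends on $\gamma$, so we do not determine the exact exponent at a fixed $\sigma$. For the iSPF we prove only the lower bound. Finally, filters that jitter particles or apply MCMC moves need not be faithful.

## IV. CONVERGENCE RATES UNDER NEW SAMPLING

### A. Motivation

The orbit followed by a saturated particle is fixed at its last unsaturated step. The SPF draws about $N|c|$ new particles in a cylinder $c$, so it rarely reaches cylinders shorter than $1/N$. Neither the detection function nor resampling can supply the missing points.

Heuristically, placing $N_c$ particles in $c$ costs at most $Q_c|c|N_c^{-s}$ in mean square error. For a fixed total, the sum of these costs is smallest when $N_c\propto(Q_c|c|)^{1/(1+s)}$, which is the tilt in [11]. We build this allocation into the sampling step.

### B. New Sampling

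Fix $0<s<\min(1,\gamma_F)$. Let $L_N=\lceil\log N/\log(1/\bar q)\rceil$ and

$$\rho=1+\sum_{L=1}^{L_N}\sum_{c\in\mathcal C_L}\frac{(Q_c|c|)^{1/(1+s)}}{|c|}\,\mathbf 1_c . \tag{31}$$

Algorithm 1 combines this function with auxiliary ancestor selection [18] and a defensive mixture [19]. Weighting orbits by their expansion is also used in rare-event simulation [20].

---

**Algorithm 1** SPF with tilted sampling

**Input:** $\pi_{k-1}^N$ (with $\pi_0^N=p_0$), $y_k$, $\rho$

**Output:** $\pi_k^N$

1. Compute $\Sigma=\pi_{k-1}^N\big(q\cdot(\rho\circ C)\big)$.
2. Independently for $i=1,\dots,N$, use one of the following rules, each with probability $1/3$:
   - draw $x\sim\pi_{k-1}^N$ and $x^i\sim K(x,\cdot)$;
   - draw $x\sim\pi_{k-1}^N$, and draw $x^i$ from the density $\rho/m\rho$;
   - draw $x$ from $q\cdot(\rho\circ C)\,\pi_{k-1}^N/\Sigma$, and set $x^i=C(x)$.
3. For each particle, with its ancestor $x$, set
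$$r^i=\frac{3\Sigma}{\Sigma+\rho(x^i)}\ \text{ if }x^i=C(x),\qquad r^i=\frac{3u(x,x^i)}{u(x,x^i)+\rho(x^i)/m\rho}\ \text{ otherwise.}$$
4. Return $\pi_k^N\propto\sum_ir^ig_k(x^i)\delta_{x^i}$, with equal weights if all $r^i$ vanish.

---

### C. Convergence Rate of the New Filter

*Theorem 4 (Rate under tilted sampling):* Let $\sigma>0$ and $0<s<\min(1,\gamma_F)$. Algorithm 1 is $\frac12$-faithful and, for large $N$, satisfies

$$\sup_n\mathcal E_n\le B(\log N)^3N^{-s}.$$

*Proof:* Since $s<\gamma_F$,

$$\sum_{L\ge1}\sum_{c\in\mathcal C_L}(Q_c|c|)^{1/(1+s)}<\infty. \tag{32}$$

Thus $m\rho\le B$. Also $|c|\ge(\max|C'|)^{-L}$, so $\rho\le N^A$ for some fixed $A$.

The ratio $r^i$ is the density of $\pi_{k-1}^N(dx)K(x,dx^i)$ with respect to the mixture in step 2. This gives the first condition in (8). For the second, note that $r^i\le3$. In the saturated case $r^i\le3\Sigma/\rho(x^i)$ and $\Sigma\le\eta_k\rho$. In the other case $r^i\le3b\,m\rho/\rho(x^i)$ and $\eta_k\rho\ge1$. The algorithm is therefore a $\rho$-sampler, and it is $\frac12$-faithful by Lemma 5.

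In $\mathcal J(m)$, the terms with $L=0$ or $L>L_N$ sum to at most $B/N$. By (31), each remaining term is at most

$$Q_c|c|\min\Big\{1,\frac B{N(Q_c|c|)^{1/(1+s)}}\Big\}\le BN^{-s}(Q_c|c|)^{1/(1+s)}.$$

Hence $\mathcal J(m)\le BN^{-s}$ by (32), and Lemma 4 applies. ■

### D. Practical Considerations

*1) Example:* Fix $p,q\in(0,1)$. Let $C$ have period $1$ and be piecewise linear, with $C(0)=1$, $C(p)=2$ and $C(1)=1$. Consider

$$x_{k+1}=\min\big(w_kC(x_k),C(x_k)\big),\qquad y_k=x_k+\sigma v_k,$$

where $w_k$ is exponential with rate $\log(1/q)$. Definition 1 holds, and the probability of saturation is the constant $q$. Here

$$P(s_1,s_2)=s_1\log q+\log\big(p^{s_2}+(1-p)^{s_2}\big),$$

so (6) becomes

$$p^{1-\gamma_S}+(1-p)^{1-\gamma_S}=\frac1q,\qquad(qp)^{\frac1{1+\gamma_F}}+\big(q(1-p)\big)^{\frac1{1+\gamma_F}}=1 .$$

For $p=1/2$ both exponents equal $\log_2(1/q)$, which can be arbitrarily small. For $p\ne1/2$, strict convexity in $s_2$ gives $\gamma_S<\gamma_F$.

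TABLE I. EXPONENTS FOR $q=0.8$, ROUNDED TO TWO DECIMALS

| $p$ | $\gamma_S$ | $\gamma_F$ |
|---|---|---|
| 0.5 | 0.32 | 0.32 |
| 0.1 | 0.48 | 0.53 |
| 0.01 | 0.70 | 1.13 |

In the last row, fix a sufficiently small $\sigma$. For large $N$, the SPF and the iSPF have time-averaged error at least $N^{-0.71}$, whatever admissible detection function is used. On the same system, Algorithm 1 with $s=0.995$ has error $O(N^{-0.99})$ uniformly in time.

*2) Implementation:* In this example $|c|$ is a product of factors $p$ and $1-p$ along an orbit. Thus $\rho(x)$ is evaluated with $O(\log N)$ iterations of $C$. To sample from $\rho$, choose a level $L$ in proportion to its mass in (31), and choose one of the two unit intervals uniformly. Then choose $L$ independent branches, with probabilities proportional to $p^{1/(1+s)}$ and $(1-p)^{1/(1+s)}$, and draw uniformly from the resulting interval. The constant term in (31) corresponds to $L=0$. After the first step, the algorithm needs $O(N\log N)$ arithmetic operations per observation.

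## V. SUMMARY

For expanding saturated systems, the SPF with an admissible detection function and multinomial resampling converges uniformly in time, but its rate can be much slower than the Monte Carlo rate. When $\gamma_S<1$, the supremum of the exponents it attains at all noise levels is $\gamma_S$. Neither the detection function nor the improved resampling increases this value.

Sampling according to the cylinders of the saturation function attains every exponent below $\min(1,\gamma_F)$. When $\gamma_F<1$, no faithful filter attains a larger exponent at all noise levels.
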